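# Exponential Time or Linearly Many Intervention Targets: Worst-Case Causal Discovery with Known Markov Boundaries under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable causal discovery methods often select the Markov boundary of each variable and then search for a directed acyclic graph (DAG). We ask how much computation and experimentation the search requires when the first stage is exact. We study networks on $d$ binary variables with bounded degree, probabilities bounded away from zero, and no faithfulness margin.

Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH). We prove that, for suitable constant bounds and some $c>0$, no algorithm meets the following four budgets on every such network: time $2^{cd}$, interventions on $cd$ adaptively chosen variables, $cd^2$ output edges, and KL error $cd$. Each budget is optimal up to the constant $c$. A version with polynomial time and $O(\log d)$ targets needs only $\mathrm{NP}\ne\mathrm{RP}$.

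Conversely, suppose the degree is at most $\Delta$ and targets are drawn at a rate above $1-1/(\Delta-1)$. From the exact conditionals, we find an exactly fitting DAG with $O(d)$ expected edges, in polynomial time with high probability.

## 1. Introduction

Perturbation screens now measure thousands of variables and intervene on many of them. Learning a causal graph at this scale requires a way around the NP-hardness of DAG search.

Stable Differentiable Causal Discovery (SDCD; Nazaret et al., 2024) relies on sparsity. Its first stage predicts each variable from all the others, which selects the Markov boundaries. Its second stage searches for a DAG under a spectral acyclicity penalty. Its accuracy is observed to improve as more variables are intervened on. Its guarantee, however, assumes that the second stage is solved exactly.

Classical hardness results leave room for a much better guarantee, because they concern optimal graphs and use no interventions. A practitioner would accept extra edges and a small loss of likelihood per variable, and can pay for some experiments. One might hope that these allowances, together with the Markov boundaries, make the second stage tractable.

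We show that in the worst case they do not, until a constant fraction of the variables has been intervened on. For binary networks of bounded degree with probabilities bounded away from zero, our contributions are:

- **A lower bound that is tight in four resources.** Under Gap-ETH, and for suitable constant bounds, no learner achieves time $2^{cd}$, $cd$ targets, $cd^2$ edges and KL error $cd$ together, even after an exact first stage (Theorem 3.1).
- **Consequences for score-based methods.** The same budgets cannot guarantee a penalized likelihood or a structural Hamming distance within $o(d)$ of the optimum. For learners that see only samples, faithfulness without a margin does not help (Corollary 3.3).
- **A tractable regime.** When the variables that are not targeted form components of logarithmic size, an elimination method turns the exact conditionals into an exactly fitting DAG in polynomial time (Theorem 4.1).

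With unlimited time, the task in our lower bound needs no interventions at all. The bound therefore measures their computational value.

**Related Work.** Chickering (1996) proved that optimizing a Bayesian score is NP-hard. This persists when edges are confined to a graph of bounded degree (Ordyniak and Szeider, 2010). Recognizing moral graphs is also NP-hard (Verma and Pearl, 1993).

The closest results are those of Chickering et al. (2004) and Bhattacharyya et al. (2024). They treat the large-sample limit, but require an exact fit within a prescribed number of parameters. Hardness of approximation is known for polytrees (Dasgupta, 1999) and for arbitrary local scores (Harviainen et al., 2026). There, the input is not promised to come from the model class.

On the positive side, bounded-degree networks can be learned efficiently as undirected factor graphs (Abbeel et al., 2006). Under faithfulness and with exact independence tests, Markov boundaries lead efficiently to the equivalence class (Mokhtarian et al., 2021). Bounds on the number of experiments, such as those of Eberhardt et al. (2005), concern identifiability.

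| Work | Input | Task shown hard | Interventions |
|---|---|---|---|
| Chickering (1996) | Data and prior | Optimal score | None |
| Dasgupta (1999) | Any distribution | Approximately best polytree | None |
| Chickering et al. (2004); Bhattacharyya et al. (2024) | Exact distribution | Exact fit within a parameter bound | None |
| Harviainen et al. (2026) | Any local scores | Approximate score | None |
| This paper (Gap-ETH) | Exact conditionals of a bounded-degree network | KL error $cd$ with $cd^2$ edges | $cd$ targets |

*Table 1. Hardness results for learning DAGs.*

Our proofs borrow the conflict graph of a formula (Karp, 1972), unique-neighbor expansion (Sipser and Spielman, 1996), and stopping sets (Di et al., 2002). Enumerating a short advice string under an exponential-time hypothesis follows Ghoshal et al. (2025). The elimination method uses interventional factors in the manner of Tian and Pearl (2002).

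## 2. Background and Notations

### 2.1 Two-Stage Causal Discovery

**Networks.** A *$(\Delta,\tau)$-network* consists of a DAG $G^*$ on $d$ binary variables and a distribution

$$P(x)=\prod_j p_j\big(x_j\mid x_{\mathrm{pa}^{G^*}_j}\big).$$

Each node has at most $\Delta$ neighbors, and every entry of every table $p_j$ is at least $\tau$. The parents and table of $j$ form its *mechanism*.

**Fit.** Entropies are in bits. The error of a DAG $G$ is

$$\mathrm{gap}(G)=\min_{Q\text{ Markov to }G}\mathrm{KL}(P\|Q)=\sum_j H\big(x_j\mid x_{\mathrm{pa}^G_j}\big)-H(x).$$

With $|G|$ the number of edges, the large-sample observational score is

$$S_\lambda(G)=-H(x)-\mathrm{gap}(G)-\lambda|G|.$$

**Stage 1.** The *Markov boundary* of $j$ is the set of variables on which $P(x_j\mid x_{-j})$ depends. It has at most $\Delta^2$ elements. An *exact first stage* returns these sets and conditionals, which determine $P$.

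**Interventions.** A perfect intervention on $j$ replaces $p_j$ by a chosen distribution. If that distribution is uniform and $P'$ is the resulting law, then

$$\frac{P(x_j=1\mid x_{-j})}{P(x_j=0\mid x_{-j})}\Big/\frac{P'(x_j=1\mid x_{-j})}{P'(x_j=0\mid x_{-j})}=\frac{p_j(1\mid x_{\mathrm{pa}_j})}{p_j(0\mid x_{\mathrm{pa}_j})}.\tag{1}$$

An exact first stage on both regimes therefore reveals the mechanism of $j$.

**Definition 2.1 (Learner).** A learner is a randomized algorithm that receives an exact first stage and can sample from $P$. It may adaptively designate variables as *targets*. It is told the mechanism of each target, and it can sample under any intervention that sets some of its targets to chosen values. It outputs a DAG on the $d$ variables.

We count only distinct targets, so experiments may combine them freely. The output need not respect the Markov boundaries.

### 2.2 Complexity Assumptions

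An instance of $\mathrm{GapSAT}(B,\delta)$ is a formula with $N$ clauses of three literals, in which each variable occurs at most $B$ times. The task is to distinguish satisfiable formulas from *$\delta$-unsatisfiable* ones, in which no assignment satisfies more than $(1-\delta)N$ clauses.

The problem is NP-hard for some constants $B$ and $\delta>0$ (Arora et al., 1998; Papadimitriou and Yannakakis, 1991).

**Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). *There are constants $B,\delta,\sigma>0$ such that no bounded-error randomized algorithm solves $\mathrm{GapSAT}(B,\delta)$ in time $O(2^{\sigma N})$.*

The hypothesis is often stated without the bound $B$. The linear-size reduction of Papadimitriou and Yannakakis (1991) supplies it.

## 3. Limitations of Edge Preselection

### 3.1 The Lower Bound

**Theorem 3.1.** *Assume Gap-ETH. There are constants $\Delta,\tau,c>0$ such that no learner, for all large $d$ and on every $(\Delta,\tau)$-network, meets all of the following budgets with probability at least $1/2$:*

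1. *it runs in time at most $2^{cd}$;*
2. *it uses at most $cd$ targets;*
3. *its output $G$ has at most $cd^2$ edges;*
4. *its output satisfies $\mathrm{gap}(G)\le cd$.*

Raising the constant in any single budget makes the task solvable:

1. With $2^{O(d)}$ operations, one can tabulate $P$ and find a DAG of in-degree at most $\Delta$ and gap zero by dynamic programming (Silander and Myllymäki, 2006).
2. With $d$ targets, Equation (1) reveals every mechanism.
3. With $d^2/2$ edges, a complete DAG has gap zero.
4. With error $d$, the empty DAG suffices.

A weaker assumption gives a weaker conclusion.

**Theorem 3.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Then the conclusion of Theorem 3.1 holds with budgets 1 and 2 replaced by polynomial time and $O(\log d)$ targets.*

Both theorems apply to every choice of acyclicity constraint, optimizer and penalty schedule. They also cover the usual measures of success.

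**Corollary 3.3.** *Each theorem remains true, under its own assumption, after any one of the following changes.*

*(a) Replace budgets 3 and 4 by $S_\lambda(G)\ge S_\lambda(G^*)-cd/2$, for any $\lambda\in[1/d,\;c/(2\Delta)]$.*

*(b) Replace budgets 3 and 4 by the requirement that $G$ be within structural Hamming distance $cd/2$ of some DAG with gap zero and at most $cd^2/2$ edges.*

*(c) Give the learner only observational and interventional samples, and require success only when $P$ is faithful to $G^*$.*

The proofs are in Appendices A.5 and A.6. They rest on a reduction of linear size, which we now describe.

### 3.2 The Hard Networks

Fix a formula with $N$ clauses. An *occurrence* $p=(a,i)$ is position $i\in\{1,2,3\}$ in clause $a$. Two occurrences *conflict* if they carry opposite literals.

We may assume that there are at least $\delta N$ conflicts. Otherwise, deleting one clause per conflict leaves more than $(1-\delta)N$ simultaneously satisfiable clauses, which decides the instance.

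**Gates and wires.** Set

$$R=\lceil4/\delta\rceil,\qquad L=2BR,\qquad D=\lceil512(L+2)/\delta^2\rceil,\qquad\Lambda=(3D+2)L.$$

For each conflict $\{p,q\}$, create $R$ *gates* with *ends* $p$ and $q$. The number $n$ of gates satisfies $4N\le n\le LN$. Each occurrence is an end of at most $L$ gates.

Each gate has $D$ *wires*, and each wire $w$ is attached to a clause $a(w)$. To attach them, draw independently for each $k\le D$ a uniformly random injection from the gates to $[N]\times[2L]$. The $k$-th wire of a gate goes to the first coordinate of its image. Each clause thus receives at most $2LD$ wires.

**Variables.** Sums of bits are modulo 2. Let $h$ be the binary entropy, and let $\theta<1/2$ be a power of two with $\Lambda h(\theta)\le1/8$.

Draw uniform bits $s_a$ for the clauses and $r_g$ for the gates. Draw $\mathrm{Bernoulli}(\theta)$ noise bits $\nu_{w,i}$ and $\nu_g$. All of these are independent. Each wire carries three successive noisy copies of its clause's bit, and each gate adds up the last copies:

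$$t_{w,0}=s_{a(w)},\qquad t_{w,i}=t_{w,i-1}+\nu_{w,i}\quad(i=1,2,3),\qquad\ell_g=\sum_{w\in g}t_{w,3}+\nu_g.$$

None of these bits is observed directly. A gate $g$ with ends $p,q$ splits its output into two *shares*, and the shares mask the copies:

$$u_{g,p}=r_g,\qquad u_{g,q}=r_g+\ell_g,\qquad\mu_p=\sum_{g\text{ with end }p}u_{g,p},\qquad z_{w,i}=t_{w,i}+\mu_{(a(w),i)}.\tag{2}$$

The observed vector is $x=(u,z)$, and $P$ is its law. Its dimension $d=(3D+2)n$ lies between $N$ and $\Lambda N$.

The idea is as follows. Any one copy on a wire separates the wire's clause from its gate. Reading copy $i$ requires all the shares of the $i$-th literal of the clause. Each gate can release one share for free, but releasing both reveals its output. A sparse DAG must therefore choose a literal in nearly every clause while avoiding nearly all conflicts.

### 3.3 Properties of the Construction

When the formula is satisfiable, the unobserved bits are not needed to describe $P$ sparsely.

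**Lemma 3.4.** *For every formula and wiring, one can sample $P$ and compute its exact first stage in polynomial time.*

*Suppose the formula is satisfiable, and select in each clause $a$ a position $i(a)$ that is true under a fixed satisfying assignment. Then $P$ is the law of a $(\Delta,\theta^2)$-network on the observed variables, where $\Delta$ depends only on $B$ and $\delta$. The mechanism of each variable can be computed from the selections in at most $D+2$ clauses, which are known in advance.*

For the converse, let $\mathcal C\subseteq\mathbb F_2^d$ be the linear space of values that $x$ takes when all noise bits are zero. A *relation* is a vector of $\mathcal C^\perp$. A node $j$ is *determined* in a DAG $G$ if some relation has a 1 at $j$ and is supported on $j$ and its parents. Define the *defect*

$$\mathrm{def}(G)=\dim\mathcal C^\perp-\#\{\text{determined nodes}\}.$$

It can be computed by Gaussian elimination.

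**Lemma 3.5.** *Every DAG satisfies $\mathrm{gap}(G)\ge\mathrm{def}(G)-N/8$.*

**Lemma 3.6.** *There is $c_0>0$, depending only on $B$ and $\delta$, with the following property. If the formula is $\delta$-unsatisfiable, then with probability $1-o(1)$ over the wiring, every DAG with at most $c_0d^2$ edges has $\mathrm{def}(G)\ge N/4$.*

The lemmas are proved in Appendices A.2–A.4. Together they show that a DAG meeting budgets 3 and 4 decides the instance. Each target reveals only a bounded number of bits, so it can save at most a constant factor in the time needed to find such a DAG.

## 4. Causal Discovery with Enough Interventions

Theorem 3.1 leaves open whether tractability requires targeting nearly every variable. We show that a fraction bounded away from one is enough, even when the targets are random.

### 4.1 The Elimination Method

Let $I$ be the set of targets and $U$ its complement.

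**Step 1: Divide out the known mechanisms.** Define

$$K(x_U\mid x_I)=P(x)\Big/\prod_{j\in I}p_j(x_j\mid x_{\mathrm{pa}_j}).$$

Join $j,l\in U$ if the odds of $x_j$ under $K$, given all other variables, depend on $x_l$. Call the connected components *cells*. For a subset $Y$ of a cell, let $K_Y(x_Y\mid x_I)$ be the marginal of $K$.

**Step 2: Eliminate variables.** Start with the set $W$ of all variables. Keep one factor $p_j$ for each $j\in I\cap W$, and one factor $K_{C\cap W}$ for each cell $C$. A target owns its factor $p_j$, and a member of a cell owns the factor of that cell.

Repeatedly pick $j\in W$ on which no factor other than its own depends. Give $j$ as parents the other variables on which its own factor depends, and remove it from $W$.

### 4.2 Theoretical Guarantees

For $j\in U$, let $m_j$ be the size of its component in the skeleton of $G^*$ with the targets deleted. Set $m_j=1$ for targets, and let $m=\max_jm_j$.

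**Theorem 4.1.** *Fix $\Delta$ and $\tau>0$. Given an exact first stage and the mechanisms of the targets in a $(\Delta,\tau)$-network, the method returns a DAG with gap zero in which each $j$ has at most $(\Delta+1)m_j$ parents. It uses $2^{O(m)}\mathrm{poly}(d)$ arithmetic operations.*

*Suppose each variable is a target independently with a fixed probability $\pi$, where $(\Delta-1)(1-\pi)<1$. Then the output has $O(d)$ edges in expectation, and the operation count is polynomial with probability $1-o(1)$.*

The proof, in Appendix A.7, does not use faithfulness.

Under Gap-ETH and with the constants of Theorem 3.1, the rate of random targets thus has two regimes. At a fixed rate below $c$, even a rough and dense fit needs exponential time in the worst case. Above $1-1/(\Delta-1)$, an exact and sparse fit takes polynomial time.

## 5. Conclusion

Under Gap-ETH, exact Markov boundaries leave an exponentially hard search problem. It stays hard when the learner is allowed a constant fraction of all possible edges, a constant error per variable, and interventions on a small constant fraction of the variables. It becomes easy once the interventions break the remaining graph into small pieces.

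The lower bound is a worst-case statement about binary networks. Its degree is large, its constant $c$ is small, and it does not apply under a fixed faithfulness margin. It is therefore consistent with the reported performance of SDCD on simulated data. Locating the critical intervention rate between our two bounds remains open.

---

# Supplementary Materials

## A. Theoretical Results

In A.1–A.5, $N$ is sufficiently large and implicit constants depend only on $B$ and $\delta$.

### A.1 Lemma: Expansion of the Wiring

Set $\kappa=\lfloor\delta N/32\rfloor$ and $\xi=1/(2e^3LD^4)$.

**Lemma A.1.** *With probability $1-o(1)$, the wiring has both of the following properties.*

*(W1) For every set of $\kappa$ gates and every set of at least $\delta N/4$ clauses, some wire of those gates is attached to one of those clauses.*

*(W2) For every set $A$ of at most $\xi N$ gates, at most $4|A|$ wires of $A$ share their clause with another wire of $A$.*

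*Proof.* For (W1), fix the two sets and expose the wires of the $\kappa$ gates one at a time. Given the earlier ones, each lands in the set of clauses with probability at least

$$\frac{2L\cdot\delta N/4-\kappa}{2LN}\ge\frac\delta8.$$

Since $\kappa\ge\delta N/64$, they all miss with probability at most $\exp(-\delta^2DN/512)\le e^{-(L+2)N}$. There are at most $2^{(L+1)N}$ pairs of sets, so a union bound applies.

For (W2), fix a set of $k$ gates and expose its $kD$ wires. Call a wire a *repeat* if an earlier one is attached to the same clause. Each injection always has at least $LN$ unused values, so a wire is a repeat with conditional probability at most $2kD/N$. The probability that some set of $k$ gates has more than $2k$ repeats is at most

$$\binom nk\binom{kD}{2k}\Big(\frac{2kD}N\Big)^{2k}\le\Big(\frac{e^3LD^4k}N\Big)^k.$$

For $k\le\xi N$, this is at most $2^{-k}$, and it tends to zero for each fixed $k$. The sum over $1\le k\le\xi N$ is therefore $o(1)$.

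Finally, a clause that receives $v\ge2$ wires accounts for $v-1\ge v/2$ repeats. Having at most $2k$ repeats thus implies (W2). ∎

### A.2 Proof of Lemma 3.4

The definition of $P$ is a polynomial-time sampler.

Write $t=(t_{w,i})_{i\ge1}$. The map $(r,\ell,t)\mapsto x$ is a bijection, since

$$\ell_g=u_{g,p}+u_{g,q},\qquad t_{w,i}=z_{w,i}+\mu_{(a(w),i)}.\tag{3}$$

The vector $r$ is uniform and independent of $(t,\ell)$. Hence $P(x)=2^{-n}\Gamma(t,\ell)$, where $\Gamma$ is the law of $(t,\ell)$. With $\beta(0)=1-\theta$ and $\beta(1)=\theta$,

$$\Gamma=\prod_a\Big[\frac12\sum_{s\in\{0,1\}}\prod_{a(w)=a}\beta(t_{w,1}+s)\Big]\;\prod_w\beta(t_{w,1}+t_{w,2})\,\beta(t_{w,2}+t_{w,3})\;\prod_g\beta\Big(\ell_g+\sum_{w\in g}t_{w,3}\Big).\tag{4}$$

Each bit in (3) is a sum of $O(1)$ observed variables, and each observed variable enters $O(1)$ such bits. Every conditional $P(x_j\mid x_{-j})$ therefore involves $O(1)$ factors on $O(1)$ variables. It can be tabulated directly, which gives the exact first stage.

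**Cutting the wires.** Now fix the selection. Call $t_{w,i(a(w))}$ the *selected copy* on wire $w$. Cutting every wire at this copy sorts the factors of (4) into groups of two kinds.

- The group of clause $a$ is the joint law of the copies $t_{w,i}$ with $a(w)=a$ and $i\le i(a)$.
- The group of gate $g$ is the law of $\ell_g$ and of the copies $t_{w,i}$ with $w\in g$ and $i>i(a(w))$, conditional on the selected copies on the wires of $g$.

Expand each group into one-bit conditionals by the chain rule. Put the selected copies first in a clause group, and $\ell_g$ first in a gate group. Break the remaining ties by a fixed order.

**Ordering the observed variables.** The selected literals are all true, so each gate has at most one selected end. Call the share at that end *early*. If neither end is selected, choose the early share by a fixed rule. Call the other share *late*. Order the observed variables as follows.

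1. The early shares come first. They receive uniform tables, which account for the factor $2^{-n}$.
2. Next come the variables $z_{w,i}$ of the selected copies, in chain-rule order. Their masks contain only early shares. By (3), the conditional of each selected copy is thus a table for its $z_{w,i}$ given earlier variables.
3. Next come the late shares. The conditional of $\ell_g$ is a table for the late share of $g$ given earlier variables.
4. The remaining $z_{w,i}$ come last, in chain-rule order within each group. All masks and all $\ell_g$ are now functions of earlier variables, so each remaining conditional is a table for its $z_{w,i}$.

This expresses $P$ as a Bayesian network. Each group involves $O(1)$ bits of $(t,\ell)$, and each bit appears in at most two groups. By (3), the degree is $O(1)$.

**Positivity.** Flipping one bit of $(t,\ell)$ changes at most two factors of (4), each by a ratio of at most $(1-\theta)/\theta$. Given all the other bits, each value of that bit therefore has probability at least

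$$\frac{\theta^2}{\theta^2+(1-\theta)^2}\ge\theta^2.$$

Conditionals on fewer bits are averages of these, so they obey the same bound.

**Locality.** The mechanism of a share of $g$ depends only on the selections in the clauses containing its two ends and the clauses attached to its $D$ wires. For $w\in g$, the mechanism of $z_{w,i}$ depends only on the latter. ∎

### A.3 Proof of Lemma 3.5

The construction is linear over $\mathbb F_2$. Hence $x=x^\circ+x'$, where $x^\circ$ is uniform on $\mathcal C$, and $x'$ is independent of $x^\circ$ and is a function of at most $d$ noise bits. It follows that

$$H(x)\le\dim\mathcal C+d\,h(\theta)\le\dim\mathcal C+N/8.$$

If $j$ is not determined, linear duality gives a vector of $\mathcal C$ that equals 1 at $j$ and 0 at its parents. The law $P$ is invariant under adding this vector, so $H(x_j\mid x_{\mathrm{pa}^G_j})=1$.

The number of such nodes is $\dim\mathcal C+\mathrm{def}(G)$. Substituting in the definition of $\mathrm{gap}(G)$ proves the lemma. ∎

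### A.4 Proof of Lemma 3.6

Assume (W1) and (W2), and set $c_0=\xi/(8L\Lambda^2)$. Let $G$ have at most $c_0d^2$ edges, and fix a topological order of $G$. We find a prefix of this order that supports many relations, few of which are generated by relations of small support in that prefix.

**Step 1: Describing the relations.** Let $F_{g,a}$ be the parity of the number of wires of $g$ attached to $a$. On $\mathcal C$, we have

$$u_{g,p}=r_g,\qquad u_{g,q}=r_g+(Fs)_g,\qquad z_{w,i}=s_{a(w)}+\mu_{(a(w),i)}.$$

For $y\in\mathbb F_2^d$ and $p=(a,i)$, put $b_p=\sum_{a(w)=a}y(z_{w,i})$. Then, for $x\in\mathcal C$,

$$\langle y,x\rangle=\sum_a s_a\sum_{i=1}^3b_{(a,i)}+\sum_g\ \sum_{p\text{ end of }g}\big(y(u_{g,p})+b_p\big)u_{g,p}.$$

Requiring this to vanish for all $r$ and $s$ shows that $y$ is a relation exactly when some $\alpha\in\mathbb F_2^n$ satisfies

$$\alpha_g=y(u_{g,p})+b_p\quad\text{for both ends }p\text{ of every gate }g,\tag{5}$$

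$$(F^\top\alpha)_a=b_{(a,1)}+b_{(a,2)}+b_{(a,3)}\quad\text{for every clause }a.\tag{6}$$

By (5), $\alpha=\alpha(y)$ is linear in $y$. Each nonzero entry of $y$ affects at most $L$ entries of $\alpha$.

Call $y$ *light* if it has at most $\xi N/L$ nonzero entries. In that case, $\alpha(y)$ has at most $\xi N$.

**Step 2: Choosing the prefix.** A gate is *open* in a prefix if both its shares belong to the prefix. Each new variable opens at most one gate, and $n\ge4N$. So there is a prefix $X$ with exactly $2N$ open gates. Let $V$ be the space of relations supported in $X$.

Take any $\alpha$ supported on the open gates with $F^\top\alpha=0$. Putting $\alpha_g$ on both shares of each gate $g$, and zero on every $z$, gives an element of $V$. There are $2N$ unknowns and $N$ equations, so

$$\dim\alpha(V)\ge N.\tag{7}$$

**Step 3: Many clauses are still masked.** Call a clause *masked* if each of its three occurrences has a share outside $X$. Let $T$ be the set of masked clauses.

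In every other clause, choose an occurrence whose shares all lie in $X$. If two chosen occurrences conflict, then all $R$ gates of that conflict are open. This happens for at most $2N/R\le\delta N/2$ conflicts.

After dropping one clause for each such conflict, the remaining chosen literals can all be made true. Therefore $N-|T|-\delta N/2\le(1-\delta)N$, which gives

$$|T|\ge\delta N/2.$$

**Step 4: Removing exceptional gates.** Start with $T'=T$ and $E=\varnothing$. While some gate outside $E$ has at most six wires attached to $T'$, do the following:

- add that gate to $E$;
- delete from $T'$ the clauses attached to its wires and the clauses containing its two ends.

Each round deletes at most eight clauses. If $|E|$ reached $\kappa$, we would have $|T'|\ge\delta N/2-8\kappa\ge\delta N/4$, with no wire of $E$ attached to $T'$. This contradicts (W1).

The procedure therefore stops with $|E|<\kappa$. At that point, gates in $E$ have neither wires nor ends in $T'$. Every other gate has at least seven wires attached to $T'$.

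**Step 5: Light relations use only exceptional gates.** Let $y\in V$ be light, and let $A$ be the set of gates outside $E$ with $\alpha(y)_g=1$. We claim that $A$ is empty.

At least $7|A|$ wires of $A$ are attached to $T'$. By (W2), at least $3|A|$ clauses $a\in T'$ receive exactly one wire of $A$. These clauses receive no wire of $E$, so $(F^\top\alpha)_a=1$.

Fix such a clause $a$. By (6), one of its occurrences $p$ has $b_p=1$. Since $a$ is masked, some share $u_{g,p}$ lies outside $X$, and so $y(u_{g,p})=0$. By (5), $\alpha_g=1$. The gate $g$ has an end in $T'$, so it is not in $E$. Hence $g\in A$.

Each of these clauses thus contains an end of a gate in $A$. There are only $2|A|$ such ends, so $3|A|\le2|A|$ and $A=\varnothing$.

Let $V_0$ be the span of the light relations in $V$. We have shown that $\dim\alpha(V_0)\le|E|<\kappa$. The map $\alpha$ induces a surjection from $V/V_0$ onto $\alpha(V)/\alpha(V_0)$. With (7), this gives

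$$\dim V-\dim V_0\ge N-\kappa\ge N/2.\tag{8}$$

**Step 6: Counting determined nodes.** For each determined node $j$, choose a relation $y^j$ that witnesses it. The last nonzero position of $y^j$ is $j$, so these relations are linearly independent. They fall into three classes.

- Those with $j\notin X$ are independent modulo $V$. There are at most $\dim\mathcal C^\perp-\dim V$ of them.
- The light ones with $j\in X$ lie in $V_0$. There are at most $\dim V_0$ of them.
- Each remaining one belongs to a node with at least $\xi N/(2L)$ parents. There are at most $2Lc_0d^2/(\xi N)\le N/4$ such nodes.

By (8),

$$\mathrm{def}(G)\ge\dim V-\dim V_0-N/4\ge N/4.\qquad∎$$

### A.5 Proof of Theorems 3.1 and 3.2

Take $(B,\delta)$ from Gap-ETH for Theorem 3.1, and from the NP-hardness of GapSAT for Theorem 3.2. Take $\Delta$ from Lemma 3.4, set $\tau=\theta^2$, and let $c\le\min\{c_0,1/(16\Lambda)\}$.

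Suppose that, with probability at least $1/2$, a learner meets budgets 3 and 4 within time $M$ and with at most $k$ targets. We use it to solve GapSAT.

**The algorithm.** Given a formula, draw the wiring and compute the exact first stage of $P$. Fix one supply of random bits.

For each string in $\{1,2,3\}^{(D+2)k}$, run the learner and the samplers with that same supply. When the learner designates a new target, read the next $D+2$ symbols as the selections in the clauses given by Lemma 3.4, and report the resulting mechanism. Abandon the run if the symbols are inconsistent or if the learner exceeds $M$ steps or $k$ targets.

Accept if some run returns a DAG $G$ with $|G|\le c_0d^2$ and $\mathrm{def}(G)<N/4$.

**Interventional samples.** Suppose the learner asks for a sample with a set $J$ of targets fixed to values $v$. Draw $x\sim P$ and keep it with probability

$$\mathbf 1[x_J=v]\prod_{j\in J}\frac{\tau}{p_j(x_j\mid x_{\mathrm{pa}_j})}\le1,$$

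using the reported mechanisms.

If those mechanisms are correct, the interventional law is $P(x)\mathbf 1[x_J=v]/\prod_{j\in J}p_j$. A kept sample then has exactly this law, and each trial succeeds with probability $\tau^{|J|}\ge\tau^k$.

Abandon the run after $\lceil\tau^{-k}\ln(Md)\rceil$ failed trials for one request. In a run with correct mechanisms, this occurs with total probability at most $1/d$. The rational coin flips can be implemented with total error $o(1)$ and polynomial overhead.

**Correctness.** If the formula is $\delta$-unsatisfiable, Lemma 3.6 shows that we accept with probability $o(1)$, whatever the runs return.

If it is satisfiable, fix a selection and the network of Lemma 3.4. For every supply of random bits, some string answers all of the learner's adaptive requests according to this selection. Up to error $o(1)$, that run is distributed as a real execution on the network.

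With probability at least $1/2-o(1)$, it returns $G$ with $|G|\le cd^2$ and $\mathrm{gap}(G)\le cd\le N/16$. Lemma 3.5 then gives $\mathrm{def}(G)\le3N/16$, and we accept. Two independent repetitions give a bounded-error algorithm.

**Running time.** The total time is $(M\,2^k\,d)^{O(1)}$, with an exponent independent of $c$.

If $M=2^{cd}$ and $k=\lfloor cd\rfloor$, this is $2^{O(cN)}\mathrm{poly}(N)$. For small enough $c$, it is $O(2^{\sigma N})$, contradicting Gap-ETH.

If $M$ is polynomial and $k=O(\log d)$, the time is polynomial. Then $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

### A.6 Proof of Corollary 3.3

(a) The score condition gives

$$\mathrm{gap}(G)+\lambda|G|\le\lambda\Delta d+cd/2\le cd.$$

Thus $\mathrm{gap}(G)\le cd$ and $|G|\le cd/\lambda\le cd^2$.

(b) An edge addition, deletion or reversal changes at most two parent sets. At most $cd$ conditional entropies therefore change, each by at most one bit. So $\mathrm{gap}(G)\le cd$. Also, $|G|\le cd^2/2+cd/2\le cd^2$.

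(c) For a fixed DAG on binary variables, Lebesgue-almost every choice of tables gives a faithful distribution (Meek, 1995). Since $\tau<1/2$, every $(\Delta,\tau)$-network is a limit of faithful $(\Delta,\tau)$-networks on the same DAG.

Stop the learner at its time and target budgets. It then sees finitely many samples, so the probability of each output is continuous in the tables. There are finitely many DAGs, and the gap of each is also continuous. A DAG that violates budget 4 at the limit therefore violates it on all nearby networks.

Hence success with probability at least $1/2$ on faithful networks implies the same on all networks, which the theorems exclude. ∎

### A.7 Proof of Theorem 4.1

**The cells.** We have $K=\prod_{j\in U}p_j$, which is the law of $x_U$ when $x_I$ is set by intervention.

The odds of $j\in U$ under $K$ can be computed from its first-stage conditional and the mechanisms of its targeted children. They involve only the tables of $j$ and its children in $U$. They thus depend only on the component of $j$ in the skeleton with the targets deleted, and on the targeted parents of that component. These are at most $(\Delta+1)m_j$ variables. In particular, each cell lies within one such component.

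All mixed differences of $\log K$ across distinct cells vanish. The cells are therefore independent for each fixed $x_I$, and $K=\prod_CK_C$. Each $K_C$ is obtained by multiplying odds along single-bit flips and normalizing. This takes $2^{O(m)}$ operations.

For $Y\subseteq C$, the marginal $K_Y$ depends on a target only if that target is an ancestor of $Y$ in $G^*$. Indeed, the tables of the nodes of $U$ that are neither in $Y$ nor ancestors of $Y$ sum to one in reverse topological order.

**The invariant.** We claim that at every step

$$P(x_W)=\prod_{j\in I\cap W}p_j\ \prod_CK_{C\cap W},$$

with every factor depending only on variables in $W$.

This holds initially. When $j$ is removed, only its own factor depends on $x_j$. Summing over $x_j$ either deletes $p_j$ or replaces $K_{C\cap W}$ by $K_{(C\cap W)\setminus j}$, which preserves the claim.

The same computation shows that $P(x_j\mid x_{W\setminus j})$ depends only on the parents assigned to $j$. By the chain rule in reverse order of removal, the output has gap zero. The bound on the number of parents follows from the size of the factors.

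**Progress.** Let $j$ be the last member of $W$ in a topological order of $G^*$. It is not a parent of any other member of $W$, so no other factor $p_l$ depends on it.

If $j$ is a target, it is not an ancestor of any $C\cap W$, so no cell factor depends on it. If $j\in U$, only the factor of its own cell can depend on it. In both cases $j$ can be removed, so the method never stalls.

Each of the $d$ steps inspects $O(d)$ tables of size $2^{O(m)}$, which gives the operation count.

**Random targets.** Explore the component of $j\in U$ by testing neighbors one at a time. The first vertex has at most $\Delta$ untested neighbors, and each later vertex has at most $\Delta-1$. Therefore

$$\Pr[m_j>k]\le\Pr\big[\mathrm{Bin}\big((\Delta-1)k+1,\;1-\pi\big)\ge k\big].$$

Since $(\Delta-1)(1-\pi)<1$, a Chernoff bound shows that this decays exponentially in $k$. Hence $\mathbb E\,m_j=O(1)$, and the output has $O(d)$ edges in expectation.

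A union bound gives $m=O(\log d)$ with probability $1-o(1)$. In that case the operation count is polynomial. ∎
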